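\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\{0,1\}^*}

\begin{document}

\title{Elementary proofs of Tadaki's theorems on\\
the entropies of a universal probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tadaki proved that a universal probability has infinite Shannon entropy, and that for each computable $q>1$ its Tsallis entropy can be given any computable degree of randomness in $[0,1]$ by a suitable choice of the universal probability. We give short, self-contained proofs of these results. We also prove his theorem that the $q$th power sum diverges for $0<q<1$ and is weakly Chaitin $1/q$-random for right-computable $q\ge1$. Counting, Kraft's inequality and continuity take the place of the coding theorem and the generalized halting probabilities. The counting argument also removes a monotonicity hypothesis from Tadaki's general divergence theorem.
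\end{abstract}

\section{Introduction}

A universal probability is a semi-measure that can be approximated from below and that dominates all other such semi-measures up to constant factors. Its entropies are series of nonnegative terms. One may ask whether they converge and, if so, how far the binary digits of their sums can be compressed.

Tadaki \cite{T08} answered these questions with five main results, which we state in their strongest form in that paper.
(i) Every universal probability $m$ has infinite Shannon entropy.
(ii) For right-computable $q\ge1$, the sum $\sum_s m(s)^q$ is left-computable and weakly Chaitin $1/q$-random.
(iii) For $0<q<1$, this sum is infinite.
(iv) For computable $q>1$, every right-computable number in $(0,q^{q/(1-q)}]$ is the Tsallis entropy $S_q(m)$ of some universal probability $m$, and every computable degree of randomness $D\in[0,1]$ occurs in this way.
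(v) For $0<q<1$, the Tsallis entropy $S_q(m)$ is infinite.

In \cite{T08}, and also in \cite{T08CiE}, result (i) comes from a general divergence theorem. Each of the two parts of that theorem is proved by contradiction from the coding theorem. Teixeira et al.\ \cite{TSMA09} follow the same method for a time-bounded distribution. Results (ii) and (iii) appear in \cite{T08} without proof; for computable $q\ge1$, the possible power sums are characterized in \cite{T08b}. The degrees of randomness in (iv) come from the lower and upper complexity bounds for generalized halting probabilities in \cite{T02}.

In this paper we prove (i)--(v) without these tools. There are three simplifications.
\begin{itemize}
\item One direct count proves both parts of the general divergence theorem, without the monotonicity hypothesis of the second part (Theorem~\ref{count}). Results (i), (iii) and (v) need even less: each follows by comparison with one explicit series.
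\item In (iv) we keep Tadaki's idea of adjusting a single large value of $m$, but obtain that value as the supremum of a recursively enumerable set of rationals. Bernoulli's inequality then bounds the total mass, so no inverse function or auxiliary root is needed (Theorem~\ref{value}).
\item The degrees of randomness in (iv) come from one application of Kraft's inequality to a set of strings that are all $D$-compressible by construction (Lemma~\ref{degree}).
\end{itemize}
Our proof of (ii) is Chaitin's classical argument, included for completeness. Other borrowed ideas are credited where they are used. We do not treat Theorems 9 and 10 of \cite{T08}, two supplementary results on power sums.

\section{Preliminaries}

We identify $\X$ with $\N=\{0,1,2,\dots\}$ by listing strings first by length and then lexicographically, and we put $\N^+=\N\setminus\{0\}$. The length of a string $u$ is $\abs{u}$. For an infinite binary string $\alpha$, we write $\alpha_n$ for its first $n$ bits. For a real $x$, we write $x_n$ for the first $n$ bits of $x-\lfloor x\rfloor$, in the expansion with infinitely many zeros.

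A real $x$ is \textit{left-computable} if $\{t\in\Q\mid t<x\}$ is recursively enumerable (r.e.). It is \textit{right-computable} if $-x$ is left-computable, and \textit{computable} if it is both. The supremum of a nonempty bounded r.e.\ set of rationals is left-computable.

A function $w\colon\N\to[0,\infty)$ is \textit{lower-computable} if the relation $t<w(s)$ is r.e.\ on $\Q\times\N$. In that case $\sum_s w(s)$, if finite, is left-computable.

\subsection{Algorithmic information theory}

A \textit{computer} is a partial recursive function from $\X$ to $\X$ with prefix-free domain. Fix an optimal computer $U$, that is, one that simulates every computer with at most a constant increase in program length \cite{C75}. The \textit{program-size complexity} of $s$ is $K(s)=\min\{\abs{p}\mid U(p)=s\}$. Kraft's inequality gives
\begin{equation}\label{kraft}
  \sum_s 2^{-K(s)}\le1.
\end{equation}
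If $\psi$ is partial recursive, then $\psi\circ U$ is a computer. Hence, on the domain of $\psi$,
\begin{equation}\label{process}
  K(\psi(u))\le K(u)+O(1).
\end{equation}

\begin{definition}[universal probability]
A \textit{semi-measure} is a function $r\colon\N\to[0,1]$ with $\sum_s r(s)\le1$. A lower-computable semi-measure $m$ is a \textit{universal probability} if each lower-computable semi-measure $r$ satisfies $m\ge cr$ for some constant $c>0$.
\end{definition}

Universal probabilities exist: take a weighted sum of an effective list of all lower-computable semi-measures \cite{ZL70}. By rescaling, a universal probability $m$ dominates every summable lower-computable function. In particular, for some $c>0$,
\begin{align}
  m(s)&\ge c\,2^{-K(s)} &&(s\ge0),\label{domK}\\
  m(s)&\ge \frac{c}{s\ln^2 s} &&(s\ge2).\label{domL}
\end{align}
The coding theorem is the reverse of \eqref{domK}. We never use it.

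\begin{definition}[degree of randomness \cite{T02}]
Let $D\ge0$. A real $x$ is \textit{weakly Chaitin $D$-random} if $K(x_n)\ge Dn-O(1)$, and \textit{$D$-compressible} if $K(x_n)\le Dn+o(n)$. If both hold, we say that $x$ has \textit{degree of randomness} $D$.
\end{definition}

\section{The Shannon entropy}

The \textit{Shannon entropy} of a universal probability $m$ is
\[
  H(m)=-\sum_s m(s)\ln m(s).
\]
We begin with the general divergence theorem \cite[Theorem~6]{T08}. There the first series below is treated only when $f(l)2^{-l}$ is eventually nonincreasing.

\begin{theorem}\label{count}
If $A\subseteq\X$ is infinite and r.e., and $f\colon\N^+\to\N$ is total recursive and tends to infinity, then
\[
  \sum_{s\in A}f(K(s))2^{-K(s)}
  \quad\text{and}\quad
  \sum_{U(p)\in A}f(\abs{p})2^{-\abs{p}}
\]
are both infinite.
\end{theorem}

\begin{IEEEproof}
Given $j$, search for the least $n_j\ge1$ such that $f\ge8^j$ on all integers in $[n_j,n_j+2j]$. The search ends because $f$ tends to infinity.

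Enumerate $A$ without repetitions. A single computer can use the programs $0^j1u$ with $\abs{u}=n_j+1$ to name the first $2^{n_j+1}$ elements, since these programs form a prefix-free set as $j$ varies. Those elements therefore have complexity at most $n_j+j+O(1)$, which is at most $n_j+2j$ for large $j$.

Fewer than $2^{n_j}$ strings have complexity below $n_j$. So, for large $j$, at least $2^{n_j}$ elements of $A$ have complexity in $[n_j,n_j+2j]$, and the first series is at least
\[
  2^{n_j}\cdot8^j\cdot2^{-n_j-2j}=2^j.
\]
It is thus infinite, and it is a subseries of the second.
\end{IEEEproof}

Result (i) follows from Theorem~\ref{count} with $f(l)=l$, but \eqref{domL} gives it directly. The series in \eqref{domL} is the textbook example of infinite entropy \cite[Chapter~2]{CT06}, and we claim no novelty for this comparison.

\begin{theorem}[{\cite[Corollary 7]{T08}}]\label{shannon}
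Every universal probability $m$ satisfies $H(m)=\infty$.
\end{theorem}

\begin{IEEEproof}
The function $-x\ln x$ increases on $(0,1/e]$. For large $s$ we have $m(s)\le1/e$ and $c/(s\ln^2s)\le1/s$. Hence \eqref{domL} gives $-m(s)\ln m(s)\ge c/(s\ln s)$, and these lower bounds have infinite sum.
\end{IEEEproof}

\section{The power sum}

The next lemma is Chaitin's proof that the halting probability is random \cite{C75}, with an exponent inserted as in \cite[Theorem~3.2]{T02}. Only a lower bound on the terms is needed.

\begin{lemma}\label{tail}
Let $w$ be lower-computable with finite sum $Z$. Suppose that, for some reals $c,q>0$, we have $w(s)\ge c\,2^{-qK(s)}$ for all $s$. Then $Z$ is weakly Chaitin $1/q$-random.
\end{lemma}

\begin{IEEEproof}
The condition
\[
  \sum_{s<k}w(s)>\lfloor Z\rfloor+0.u-2^{-\abs{u}}
\]
is r.e.\ in $(k,u)$. Let $\psi(u)$ be the first $k$ found to satisfy it. For $u=Z_n$, the right side lies strictly between $Z-2^{1-n}$ and $Z$. Thus $k=\psi(Z_n)$ is defined, and
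\[
  c\,2^{-qK(k)}\le w(k)\le Z-\sum_{s<k}w(s)<2^{1-n}.
\]
By \eqref{process}, $K(Z_n)\ge K(k)-O(1)\ge n/q-O(1)$.
\end{IEEEproof}

\begin{theorem}[{\cite[Theorem 8]{T08}}]\label{power}
For a universal probability $m$, put $Z=\sum_s m(s)^q$.
\begin{enumerate}
\item For right-computable $q\ge1$, $Z$ is finite, left-computable and weakly Chaitin $1/q$-random.
\item For every real $q\in(0,1)$, $Z$ is infinite.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) We have $m^q\le m$, so $Z\le1$. The inequality $t<m(s)^q$ holds exactly when $t<x^p$ for some rationals $x,p$ with $0<x<m(s)$ and $p>q$. Hence $m^q$ is lower-computable and $Z$ is left-computable. By \eqref{domK}, Lemma~\ref{tail} applies to $w=m^q$.

2) By \eqref{domL}, $m(s)^q\ge1/s$ for large $s$.
\end{IEEEproof}

\section{The Tsallis entropy}

For $q>0$ with $q\ne1$, Tadaki extends the entropy of Tsallis \cite{Ts88} to semi-measures by
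\[
  S_q(m)=\sum_sF(m(s)),\qquad F(x)=\frac{x-x^q}{q-1}.
\]

\begin{theorem}[{\cite[Theorem 11]{T08}}]\label{finite}
For a universal probability $m$, the entropy $S_q(m)$ is finite if $q>1$ and infinite if $0<q<1$.
\end{theorem}

\begin{IEEEproof}
If $q>1$, then $0\le F(x)\le x/(q-1)$ on $[0,1]$. If $q<1$, then $(1-q)S_q(m)\ge\sum_sm(s)^q-1=\infty$ by Theorem~\ref{power}.
\end{IEEEproof}

From now on let $q>1$ be computable, and put $b=q^{1/(1-q)}\in(0,1)$. Since $F'(x)=(1-qx^{q-1})/(q-1)$, the function $F$ increases on $[0,b]$, up to the value
\[
  F(b)=b/q=q^{q/(1-q)}.
\]
It follows that \textit{$F\circ r$ is lower-computable for every universal probability $r\le b$}. Indeed, $t<F(r(s))$ holds exactly when $t<F(x)$ for some rational $x$ with $0<x<r(s)$. Also, Bernoulli's inequality $x^q\ge1+q(x-1)$ says that
\begin{equation}\label{tangent}
  x+F(x)\le1\qquad(0\le x\le1).
\end{equation}

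\begin{theorem}[{\cite[Theorem 12]{T08}}]\label{small}
If $q>1$ is computable and a universal probability $m$ satisfies $m\le b$, then $S_q(m)$ is left-computable and weakly Chaitin $1$-random.
\end{theorem}

\begin{IEEEproof}
The function $F\circ m$ is lower-computable and summable. It is at least $m/q$, because $x^{q-1}\le1/q$ on $[0,b]$. Apply \eqref{domK} and Lemma~\ref{tail} with exponent $1$.
\end{IEEEproof}

Theorem~\ref{small} shows that any construction of a degree below $1$ must give $m$ a value above $b$. As in \cite{T08}, we use one such value. The proof of (iv) that follows uses none of the preceding theorems or lemmas.

\begin{theorem}[{\cite[Theorem 13]{T08}}]\label{value}
If $q>1$ is computable, then each right-computable $y$ with $0<y\le q^{q/(1-q)}$ equals $S_q(m)$ for some universal probability $m$.
\end{theorem}

\begin{IEEEproof}
Multiply any universal probability by a small positive rational to obtain a universal probability $r$ with $\sum_sr(s)\le(1-1/q)y$. Then $r<y<b$. Put
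\[
  \mu=\sum_{s\ge1}r(s),\qquad \Theta=\sum_{s\ge1}F(r(s)).
\]
Both numbers are positive, $\Theta$ is left-computable, and
\[
  \mu+\Theta\le\mu+\frac{\mu}{q-1}\le y.
\]
Define
\[
  a=\sup\{t\in\Q\cap[0,1]\mid F(t)+\Theta>y\}.
\]
The defining inequality holds near $b$, since $F(b)\ge y$. It fails near $1$, since $F(1)=0$ and $\Theta<y$. So $b<a<1$, and $F(a)+\Theta=y$ by continuity. The set is r.e.\ because $\Theta-y$ is left-computable, so $a$ is left-computable.

Let $m(0)=a$, and let $m(s)=r(s)$ for $s\ge1$. Then $m$ is lower-computable and $S_q(m)=y$. By \eqref{tangent}, its total mass is
\[
  a+\mu\le a+y-\Theta=a+F(a)\le1.
\]
Since $m\ge r$, it is a universal probability.
\end{IEEEproof}

It remains to supply a target $y$ of each degree. We combine two standard devices. One is padding with zeros, familiar from the study of partial randomness (see \cite{CST06}). The other is taking an extreme point of an effectively closed set, as in the construction of a left-computable random real in \cite[Section~3]{BS11}, which follows Levin. Effectively closed sets of partially random strings also occur in \cite{S11}.

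\begin{lemma}\label{degree}
For each computable $D\in[0,1]$, there are arbitrarily small positive right-computable reals with degree of randomness $D$.
\end{lemma}

\begin{IEEEproof}
The function $d(n)=\lfloor Dn\rfloor$ is recursive: either $D$ is rational, or $Dn$ is never an integer for $n\ge1$. Let $C$ be the set of infinite strings whose $n$th bit is $0$ whenever $d(n)=d(n-1)$. Exactly $d(n)$ of the first $n$ bits remain free. Specifying $n$ and these bits shows that $K(\alpha_n)\le Dn+O(\log n)$ for every $\alpha\in C$.

Call a finite string $u$ \textit{bad} if $K(u)<d(\abs{u})$. The bad strings form an r.e.\ set. If the free bits are chosen by fair coin tosses, then by \eqref{kraft} the probability of having a bad prefix is at most
\[
  \sum_{u\text{ bad}}2^{-d(\abs{u})}\le\sum_u2^{-K(u)-1}\le\frac12.
\]
So the members of $C$ with no bad prefix form a nonempty compact set. Choose $\alpha$ in this set to maximize $x=0.\alpha$. Then
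\begin{equation}\label{bounds}
  Dn-1\le K(\alpha_n)\le Dn+O(\log n).
\end{equation}

To approximate $x$ from above, consider the length-$k$ prefixes $u$ of members of $C$. Discard those for which a bad prefix has appeared within $k$ steps of enumeration, and maximize $0.u+2^{-k}$ over the rest. These maxima are at least $x$, and they tend to $x$ by compactness. Hence $x$ is right-computable.

The string $\alpha$ has infinitely many zeros, by the definition of $C$ if $D<1$ and by \eqref{bounds} if $D=1$. Thus, for any $N$, the right-computable number $2^{-N-1}(1+x)\in(0,2^{-N}]$ has expansion $0^N1\alpha$. A fixed prefix changes lengths and complexities by $O(1)$, so this number has degree $D$ by \eqref{bounds}.
\end{IEEEproof}

\begin{corollary}[{\cite[Corollary 14]{T08}}]
For all computable $q>1$ and computable $D\in[0,1]$, some universal probability $m$ has Tsallis entropy $S_q(m)$ that is both weakly Chaitin $D$-random and $D$-compressible.
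\end{corollary}

\begin{IEEEproof}
Take $y\le q^{q/(1-q)}$ from Lemma~\ref{degree} and apply Theorem~\ref{value}.
\end{IEEEproof}

\section{Conclusion}

We have recovered results (i)--(v) of \cite{T08} with their original ranges of parameters, and the general divergence theorem with one hypothesis fewer. Apart from Kraft's inequality, the only results of algorithmic information theory that we have quoted are the existence of an optimal computer and of a universal probability.

\end{document}
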